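# The Price of Private Lipschitz Constants in Random Walk Learning, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted random walk learning visits the nodes of a graph according to the gradient-Lipschitz constants of their losses. Since the route exposes these constants, Ayache and El Rouayheb proposed to build it from locally differentially private reports. We determine how much speed any such method can retain. We consider smooth convex losses on a bounded domain of arbitrary dimension, and first-order methods whose route, including its length, depends only on $(\epsilon,\delta)$-private reports. For every connected graph on $N$ nodes and every profile of constants, we give the optimal number of steps up to logarithmic factors. A mechanism publishing two bits per node attains it.

The lower bound assumes $\delta\le 1/4$ and a sufficiently small failure probability. Failure probability $1/20$ suffices when $\delta=0$, $\epsilon\le a\ln N$ with $a<1/3$, and $N$ is large; the constant $1/3$ is sharp. Under these assumptions, private reports give at most a polylogarithmic gain on graphs of polylogarithmic diameter and on square grids. There, the upper bound on the constants cannot be replaced by their average. On the ring, private reports can give a polynomial gain. As in the original proposal, the model updates themselves are not privatized.

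## I. Introduction

In random walk learning, a token carries a model through a network and updates it with the data of the nodes it visits. Some nodes matter more than others, and the gradient-Lipschitz constant $L_i$ of a local loss measures this. Centralized importance sampling replaces $\sup L$ by the average $\bar L$ in the convergence rate [2]. Ayache and El Rouayheb [1] carried this idea to graphs by steering the walk toward nodes with large $L_i$.

They also observed that such a walk discloses the constants, which depend on the data. In their solution, every node publishes one noisy version of $L_i$, and the walk is built from these reports. The issue remains if the token is encrypted, because the route is visible in the traffic.

How much of the benefit of weighting survives? We answer this question over all mechanisms, all routes and all first-order update rules. The answer depends on the geometry of the graph.

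### A. Previous work

The work in [1] introduces the Gamma mechanism and bounds the error of the resulting walk. That bound involves the extreme values to which the reports are truncated, and no lower bound is given. To our knowledge, the optimal tradeoff has not been determined since, even on the complete graph.

Without privacy, weighted Metropolis–Hastings walks can become trapped at important nodes [3]. Variance reduction along a walk is studied in [4], [5]. With unrestricted access to the data, accelerated methods depend on $\sum_i\sqrt{L_i}$, which is essentially optimal for strongly convex sums [6].

Private model updates along walks are studied in [7], and importance sampling inside centralized private SGD in [8]. Private access patterns are the subject of differential obliviousness [9]. The square-root error of locally private counting [10] and the use of noisy counts on a tree of clusters [11] both play a role below.

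Our optimizer combines negative momentum [12], gradient extrapolation [13] and nested variance reduction [14]. The clustering uses the ball-growing method of [15]. Our hard losses adapt the hidden chains of [16] and their placement at distant nodes [17].

### B. Contributions

Let the constants lie in a public range $[0,L_{\max}]$, let the domain have diameter at most $R$, and let $\alpha$ be the target error. Give each set $C$ of nodes the weight

$$W(C)=\sum_{i\in C}L_i+L_{\max}\,h(|C|),\qquad h(s)=\min\Big\{s,\;1+\sqrt{s/\chi},\;1+1/\delta\Big\},\tag{1}$$

where $\chi=(e^\epsilon-1)^2/e^\epsilon$ and $1/0=\infty$. The quantity $h(s)$ is roughly the number of important nodes that can hide among $s$ private reports.

For a nonnegative set function $W$, define

$$\Gamma(W)=\max\; r\sum_{j=1}^m\sqrt{W(C_j)}.\tag{2}$$

The maximum is over integers $r,m\ge1$ and nonempty sets $C_0,\dots,C_m$ at pairwise distance at least $r$, with $W(C_0)\ge W(C_j)$ for all $j$.

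Our main result, Theorem 3, assumes $\delta\le1/4$ and the bound (5) on the failure probability. It states that the optimal number of steps is, up to logarithmic factors,

$$N+\frac{R}{\sqrt{N\alpha}}\,\Gamma(W).$$

The lower bound holds at each individual profile $(L_i)$, and one algorithm meets it at all profiles. The algorithm estimates the importance of whole regions, which remains possible when the importance of a single node is hidden.

We also prove three complements.

1. For $\delta=0$ and failure probability $1/20$, weighting on the complete graph has a threshold at $\epsilon=\frac13\ln N$ (Theorem 4).
2. For $\delta=0$ and $0<\epsilon\le1$, the same formula describes a trusted planner, with $h(s)=\min\{s,1/\epsilon\}$ (Theorem 5).
3. Private weighting gives essentially no gain on graphs of at least quadratic volume growth, but can give a polynomial gain on the ring (Corollary 6).

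### C. Organization

Section II describes the problem. Section III gives a learning algorithm that needs only the weights of clusters. Section IV adds privacy and states the main results. Section V gives examples, and Section VI concludes. All proofs are in the appendices.

## II. Problem Description

### A. Problem Setting

**Network Model:** The network is a public, connected, undirected graph on a set $V$ of $N\ge2$ nodes, with hop distance $\operatorname{dist}$. We put $\ell=\lceil\log_2N\rceil$.

**Data and Learning Objective:** Node $i$ holds a loss $f_i$. The goal is to minimize $f=\frac1N\sum_if_i$ over a set $\mathcal W$, with projection $\Pi_{\mathcal W}$.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. Each $f_i$ is convex on $\mathbb R^d$ and has an $L_i$-Lipschitz gradient, where $0\le L_i\le L_{\max}$.

We call $L=(L_i)$ the *profile*. We write

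$$L(C)=\sum_{i\in C}L_i,\qquad F=\sum_if_i,\qquad \omega=\frac{R}{\sqrt{N\alpha}}.$$

The parameters $L_{\max}$, $R$ and $\alpha$ are public.

### B. Random Walk Learning Algorithm

A *learner* draws a random route $i^{(1)},\dots,i^{(T)}$ with $\mathbb E T<\infty$, in which consecutive nodes are equal or adjacent. The law of the route does not depend on the losses, on $\mathcal W$ or on $d$.

At each step, the learner may query the value and gradient of the current node's loss at one point of $\mathcal W$. It may use all earlier answers and its own coins. At the end it outputs $\hat w\in\mathcal W$.

A learner is *accurate for $L$* if $\mathbb E f(\hat w)-\min_{\mathcal W}f\le\alpha$ in every dimension and for every instance satisfying Assumption 1 with profile $L$.

### C. Local Differential Privacy

**Definition 1.** A report with law $Q(\cdot\mid L_i)$ is $(\epsilon,\delta)$-*private* if $Q(E\mid x)\le e^\epsilon Q(E\mid x')+\delta$ for all events $E$ and all $x,x'\in[0,L_{\max}]$.

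**Definition 2.** In a *private scheme*, the nodes independently publish $(\epsilon,\delta)$-private reports $Z=(Z_i)$, possibly using different mechanisms. The reports determine a learner $\mathcal A_Z$. The scheme is *valid* with failure probability $\beta$ if, for every profile $L$, the learner $\mathcal A_Z$ is accurate for $L$ with probability at least $1-\beta$ over the reports. Its cost $T(L)$ is the expected number of steps under profile $L$.

As in [1], the reports are drawn once and the error is analyzed conditionally on them. The reports and the route are private. The vectors inside the token are not.

Our lower bounds remain true if the queries and the output, but not the route, may use the true profile. They therefore cover the private algorithm of [1].

## III. Cluster-Weighted Random Walk

### A. Sampling by Clusters

A *hierarchy* is a sequence of nested partitions of $V$, indexed by levels $0,\dots,J$, with $1\le J\le\ell$. Level $0$ consists of singletons and level $J$ is $\{V\}$. Clusters at level $j$ have diameter at most $D_j$, where $1\le D_0\le\dots\le D_J$. We write $j(C)$ for the level of $C$.

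We are given positive weights $\hat W(C)$ such that no cluster outweighs its parent, and

$$\Lambda:=\hat W(V)\le\sum_i\hat W(\{i\}).$$

For $k\ge0$, put $p_k(C)=\min\{1,4^k\hat W(C)/\Lambda\}$. A *sample of order $k$* first selects $V$. It then selects each child $C$ of a selected cluster $C'$ independently, with probability $p_k(C)/p_k(C')$.

Fix a *home node* $o$. Call $C$ *remote* if $j(C)=0$ or $\operatorname{dist}(o,C)>10D_{j(C)}$. The *anchor* of a remote cluster is a fixed node in it. All other clusters have anchor $o$.

The token visits a sample by traversing the selected tree depth first, moving between anchors along shortest paths. The length of these tours is controlled by

$$\operatorname{cost}(o,\hat W)=\sum_{C\text{ remote}}D_{j(C)+1}\sqrt{\hat W(C)}.$$

A *full tour* computes $\nabla F$ along a spanning tree, in at most $3N$ steps.

### B. The Algorithm

For $t\ge1$, let $2^{k(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{k(t)}$.

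**Algorithm 1: Cluster-Weighted Random Walk**

1. Let $S\ge0$ be the least integer with $4^S\ge160\,\ell^2J\Lambda\omega^2$. Put $b=\min\{S,\ell\}$.
2. Take any $w\in\mathcal W$ and replace it by $\Pi_{\mathcal W}(w-\nabla F(w)/\Lambda)$, using a full tour.
3. For each epoch $s=1,\dots,S$:
   - Put $K=2^{\max\{s,b\}}$, $\tau=K/(8b)$ and $\rho=20J\Lambda/\tau$.
   - Put $w_0=z_0=w$ and $g_{-1}=g_0=\nabla F(w)$, using a full tour.
   - For $t=1,\dots,K$, let $I_t=\{0\le k<b:2^k\mid t\}$ and compute
   $$z_t=\Pi_{\mathcal W}\Big(\frac1{|I_t|}\Big[\sum_{k\in I_t}z_{t-2^k}-\frac{2g_{t-1}-g_{t-2}}\rho\Big]\Big),\qquad w_t=\frac{z_t+\tau\sum_{k\in I_t}w_{t-2^k}}{1+\tau|I_t|}.$$
   If $2^b\mid t$, compute $g_t=\nabla F(w_t)$ by a full tour. Otherwise visit a fresh sample of order $k(t)$ and put
   $$g_t=g_{t^-}+\sum_{i\text{ selected}}\frac{\nabla f_i(w_t)-\nabla f_i(w_{t^-})}{p_{k(t)}(\{i\})}.$$
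   - Replace $w$ by $\frac1K\sum_{t=1}^Kw_t$.
4. Return $w$.

The route does not depend on the gradients. The token stores $O(\ell)$ model vectors and the weights. Unlike the Metropolis–Hastings walk of [1], it uses knowledge of the graph.

### C. Convergence Analysis

**Proposition 1.** The expected number of steps of Algorithm 1 is

$$O\big(N\ell+\ell^{5/2}\,\omega\operatorname{cost}(o,\hat W)\big).$$

The algorithm is accurate for every profile with $L(C)\le\hat W(C)$ for all clusters $C$.

**Lemma 2.** Every connected graph has a hierarchy with the following property. Let $W$ be a nondecreasing subadditive set function whose values on singletons are positive and within a factor two of each other. Then

$$\min_o\operatorname{cost}(o,W)=O(\ell^5)\,\Gamma(W).$$

The function in (1) satisfies these conditions, because $h$ is nondecreasing and concave, with $h(0)=0$ and $h(1)=1$.

## IV. Differentially Private Random Walks

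**Definition 3 (Two-bit mechanism).** Put $x_i=L_i/L_{\max}$ and $q=1/(1+e^\epsilon)$. Node $i$ publishes the independent bits

$$y_i\sim\operatorname{Bernoulli}\big(q+(1-2q)x_i\big),\qquad y_i'\sim\operatorname{Bernoulli}(\delta x_i).$$

The first bit is randomized response and is $(\epsilon,0)$-private. The second is $(0,\delta)$-private. The pair is therefore $(\epsilon,\delta)$-private.

**Algorithm 2: Private Cluster-Weighted Random Walk**

1. Take the hierarchy of Lemma 2 and collect the reports. Put $\zeta=\ln(2N^2(J+1)/\beta)$ and $H(s)=1+\min\{\sqrt{s/\chi},1/\delta\}$.
2. For each cluster, put
$$\hat x(C)=\sum_{i\in C}\frac{y_i-q}{1-2q}\ \text{ if }\sqrt{|C|/\chi}\le1/\delta,\qquad \hat x(C)=\sum_{i\in C}\frac{y_i'}\delta\ \text{ otherwise}.\tag{3}$$
3. Put $U(C)=1$ if $|C|=1$. Otherwise put
$$U(C)=\min\{|C|,\;2\hat x(C)+6\zeta H(|C|)\}.\tag{4}$$
If $\epsilon=\delta=0$, skip (3) and put $U(C)=|C|$.
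4. Let $\hat W(C)=L_{\max}\max U(C')$, where the maximum is over clusters $C'\subseteq C$.
5. Run Algorithm 1 from the node $o$ that minimizes $\operatorname{cost}(o,\hat W)$.

Collecting the reports and moving to $o$ take $O(N)$ steps. All routing decisions and step sizes are functions of the reports and of independent coins.

**Theorem 3 (Optimal cost of private weighting).** Let $\epsilon\ge0$, $0\le\delta\le1/4$ and

$$0<\beta\le\min\Big\{\frac1{20},\;\frac{e^{-\epsilon}h(N)}{16000}\Big\}.\tag{5}$$

For every connected graph and every $\alpha>0$, the following hold, with $W$ as in (1) and universal implied constants.

(a) Every valid private scheme satisfies, at every profile $L$,
$$T(L)=\Omega\big(N+\omega\,\Gamma(W)\big).$$

(b) Algorithm 2 is a valid private scheme and satisfies, at every profile $L$,
$$T(L)=O\big(\ln^8(N/\beta)\,(N+\omega\,\Gamma(W))\big).$$

Part (a) uses privacy and validity only at profiles obtained from $L$ by raising some entries to $L_{\max}$. It therefore also applies to mechanisms defined on a smaller interval $[L_{\min},L_{\max}]$, such as the Gamma mechanism.

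Condition (5) has a simple meaning. About $h(N)$ important nodes can hide in the network, and each looks unimportant with probability of order $e^{-\epsilon}$. The condition says that the risk of overlooking one of them is too large to accept. The next theorem shows that such a condition is needed.

**Theorem 4 (Threshold).** On the complete graph, let $\delta=0$, $\beta=1/20$ and $\epsilon=a\ln N$, with $a>0$ fixed and $N$ sufficiently large.

(a) If $a<1/3$, every valid private scheme has $T(L)=\Omega(N+\omega N\sqrt{L_{\max}})$ at every profile.

(b) If $1/3<a\le1/2$, some valid private scheme has
$$T(L)=O\big(\ell^{5/2}(N+\omega N^{1-a}\sqrt{L_{\max}})\big)$$
at every profile in which at most $N^{1/3}$ constants exceed $N^{-2a}L_{\max}$.

We next allow a *trusted planner*. It sees the whole profile and publishes one message $Z$ that is $(\epsilon,\delta)$-differentially private with respect to changing one $L_i$. This includes the transcripts of interactive local protocols.

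**Theorem 5 (Trusted planner).**

(a) If $\delta=0$, $0<\epsilon\le1$ and $0<\beta\le1/20$, both bounds of Theorem 3 hold for trusted planners, with $h(s)=\min\{s,1/\epsilon\}$ and with $\ln^9$ in place of $\ln^8$.

(b) Suppose $e^{2\epsilon}\beta+(1+e^\epsilon)\delta\le1/2$. On any connected graph, a trusted planner that is valid merely for all permutations of a fixed profile $L$ has $T(L)=\Omega(N+\omega N\sqrt{\sup L})$.

By part (b), the dependence on the largest constant persists even when the sorted list of constants is public.

## V. Examples

A graph has *growth $D$* if, for a fixed $\gamma>0$, every open ball of radius $r\le\operatorname{diam}$ contains at least $\gamma r^D$ nodes.

**Corollary 6.** The following hold at every profile, with constants depending on $\gamma$.

(a) On graphs of growth $2$, $\Gamma(W)=\Theta(N\sqrt{L_{\max}})$ for all $\epsilon$ and $\delta$. On any connected graph, this holds up to a factor equal to the diameter.

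(b) On graphs of growth $4/3$, if $\epsilon\ge1$, then $\Gamma(W)=\Theta(\Gamma(L)+N\sqrt{L_{\max}})$. A trusted planner with $\epsilon=1$ has the same value.

(c) On the ring, $\Gamma(W)=\Theta\big(\Gamma(L)+N\sqrt{L_{\max}h(N)}\big)$.

**Well-connected graphs.** Part (a) covers square grids and graphs of polylogarithmic diameter, including dense Erdős–Rényi graphs such as those simulated in [1]. Under the hypotheses of Theorem 3, the optimal cost there is

$$N+\sqrt{NL_{\max}R^2/\alpha}$$

up to logarithmic factors. Algorithm 2 attains this with $\epsilon=\delta=0$, that is, without any informative report.

Without privacy, Proposition 1 on the complete graph, with $J=D_1=1$ and $\hat W=L>0$, replaces $L_{\max}$ by $(\frac1N\sum_i\sqrt{L_i})^2\le\bar L$. Privacy removes this whole gain.

**The ring.** Let an arc of $s$ nodes have $L_i=L_{\max}$, where $3\le s\le N/2$, and let all other constants be zero. Then $\Gamma(L)=\Theta(s^{3/2}\sqrt{L_{\max}})$, and we obtain the following values.

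| Information used for the route | Order of $\Gamma(W)/\sqrt{L_{\max}}$ |
|---|---|
| None | $N^{3/2}$ |
| Local reports, $\epsilon=1$, $\delta=0$ | $s^{3/2}+N^{5/4}$ |
| Trusted planner, $\epsilon=1$, $\delta=0$ | $s^{3/2}+N$ |

Lemmas 7 and 8 below show that even a non-private accurate learner needs $\Omega(N+\omega\Gamma(L))$ steps. For $s\ge N^{5/6}$, local privacy therefore costs only logarithmic factors. For $s\le N^{5/6}$, the reports reduce $\Gamma(W)$ by a factor of order $N^{1/4}$.

## VI. Conclusion

For smooth convex learning, and in the range of Theorem 3, private weighting is as costly as serving every region of the graph as though it contained the important nodes that could be hiding there. This cancels the benefit of weighting on well-connected graphs, but can preserve it on thin ones.

It remains open to characterize the cost outside condition (5), to reduce the logarithmic factors, and to combine private routes with private model updates.

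## Appendix A: Proof of Proposition 1

**Number of steps.** The parent of a non-remote cluster is non-remote, so both have anchor $o$. The anchor of a remote cluster at level $j$ is within $11D_{j+1}$ of its parent's anchor. Counting two traversals of each tree edge and two queries at each selected node, a sample of order $k$ takes at most

$$24\sum_{C\text{ remote}}D_{j(C)+1}\,p_k(C)$$

steps in expectation.

An epoch contains $K/2^{k+1}$ samples of each order $k<b$. For $u>0$ we have $\sum_{k\ge0}2^{-k}\min\{1,4^ku\}\le4\sqrt u$. The samples of one epoch therefore take at most $48K\Lambda^{-1/2}\operatorname{cost}(o,\hat W)$ steps in expectation.

If $S=0$, there is only one full tour. Otherwise $2^S=O(\ell^{3/2}\omega\sqrt\Lambda)$, and the epoch lengths sum to at most $(\ell+2)2^S$. There are $O(\ell+2^{S-b})=O(\ell+2^S/N)$ full tours. Since

$$\sqrt\Lambda\le\sum_i\sqrt{\hat W(\{i\})}\le\operatorname{cost}(o,\hat W),$$

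the claimed bound follows.

**Variance of a sample.** Assume now that $L(C)\le\hat W(C)$ for all clusters. Fix an epoch and write

$$B_C(s,t)=\sum_{i\in C}\big[f_i(w_s)-f_i(w_t)-\langle\nabla f_i(w_t),w_s-w_t\rangle\big]\ge0.$$

Convexity and smoothness give

$$\Big\|\sum_{i\in C}\big(\nabla f_i(w_t)-\nabla f_i(w_s)\big)\Big\|^2\le2L(C)B_C(s,t).\tag{6}$$

Call $t$ a *root* if $2^b\mid t$. Put $\xi_t=g_t-\nabla F(w_t)$, which vanishes at roots. For other $t$, put $e_t=\xi_t-\xi_{t^-}$.

Fix a non-root $t$ and condition on the past, which determines $z_t$ and $w_t$. Let $\Delta_C$ be the vector in (6) with $s=t^-$, and let $p=p_{k(t)}$. The sums of $\Delta_C/p(C)$ over the selected clusters of a level form a martingale as the level decreases. Hence $e_t$ has conditional mean zero. Writing $C'$ for the parent of $C$, its conditional second moment is

$$\sum_{j(C)<J}\Big(\frac1{p(C)}-\frac1{p(C')}\Big)\|\Delta_C\|^2\le2J\Lambda\,4^{-k(t)}B_V(t^-,t).\tag{7}$$

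Here we used (6) and the fact that clusters with $p(C)=1$ contribute zero.

**One epoch.** Let $w^*$ minimize $F$ on $\mathcal W$, with value $F^*$. Define

$$\mathcal B=\mathbb E\sum_{t=1}^K\sum_{k\in I_t}B_V(t-2^k,t),\qquad \mathcal Z=\mathbb E\sum_{t=1}^K\sum_{k\in I_t}\|z_t-z_{t-2^k}\|^2.$$

For each fixed $k<b$, the pairs $(t-2^k,t)$ with $k\in I_t$ form a path from $0$ to $K$. Differences along these pairs telescope.

The definition of $w_t$ gives $z_t-w^*=w_t-w^*+\tau\sum_{k\in I_t}(w_t-w_{t-2^k})$. Taking inner products with $\nabla F(w_t)$, summing, and using $F(w_K)\ge F^*$, we get

$$\mathbb E\sum_t\langle\nabla F(w_t),z_t-w^*\rangle\ge\mathbb E\sum_t\big(F(w_t)-F^*\big)-\tau b\big(F(w_0)-F^*\big)+\tau\mathcal B.\tag{8}$$

To bound the left side from above, put $\tilde g_t=2g_{t-1}-g_{t-2}$ and split

$$\nabla F(w_t)=\tilde g_t+(g_t-\tilde g_t)-\xi_t.$$

*First term.* The point $z_t$ minimizes $\langle\tilde g_t,z\rangle+\frac\rho2\sum_{k\in I_t}\|z-z_{t-2^k}\|^2$ over $\mathcal W$. Its optimality condition gives

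$$\langle\tilde g_t,z_t-w^*\rangle\le\frac\rho2\sum_{k\in I_t}\Big(\|z_{t-2^k}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-2^k}\|^2\Big).$$

Summing over $t$,

$$\mathbb E\sum_t\langle\tilde g_t,z_t-w^*\rangle\le\frac{\rho b}2\big(R^2-\mathbb E\|z_K-w^*\|^2\big)-\frac\rho2\mathcal Z.\tag{9}$$

*Third term.* View $t^-$ as the parent of a non-root $t$. The descendants of $t$, including $t$ itself, are the integers in $[t,t+2^{k(t)})$. The error $\xi_s$ is the sum of $e_t$ over the non-root ancestors $t$ of $s$, including $s$ if it is not a root. The $e_t$ are martingale differences, so (7) gives

$$\sum_s\mathbb E\|\xi_s\|^2=\sum_t2^{k(t)}\mathbb E\|e_t\|^2\le2J\Lambda\mathcal B.\tag{10}$$

Expanding $z_s-z_t$ along the tree gives the identity

$$\sum_s\langle\xi_s,z_s-w^*\rangle=\sum_t2^{k(t)}\langle e_t,z_t-w^*\rangle+\sum_u2^{k(u)}\langle\xi_{u^-},z_u-z_{u^-}\rangle,$$

where $t$ and $u$ range over non-roots. The first sum on the right has mean zero.

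The sum of $4^{k(u)}$ over the strict descendants $u$ of $t$ equals $\sum_{j<k(t)}2^{k(t)-1-j}4^j\le4^{k(t)}/2$. Young's inequality and (7) therefore give

$$\Big|\mathbb E\sum_s\langle\xi_s,z_s-w^*\rangle\Big|\le\frac\rho4\mathcal Z+\frac1{2\rho}\sum_t4^{k(t)}\mathbb E\|e_t\|^2\le\frac\rho4\mathcal Z+\frac{J\Lambda}\rho\mathcal B.\tag{11}$$

*Second term.* Put $\eta_t=g_t-g_{t-1}$, so that $\eta_0=0$ and $g_t-\tilde g_t=\eta_t-\eta_{t-1}$. Summation by parts gives

$$\sum_t\langle g_t-\tilde g_t,z_t-w^*\rangle=\langle\eta_K,z_K-w^*\rangle-\sum_{t<K}\langle\eta_t,z_{t+1}-z_t\rangle.$$

We have $\eta_t=\nabla F(w_t)-\nabla F(w_{t-1})+\xi_t-\xi_{t-1}$. By (6) and (10), $\sum_t\mathbb E\|\eta_t\|^2\le18J\Lambda\mathcal B$. Hence

$$\mathbb E\sum_t\langle g_t-\tilde g_t,z_t-w^*\rangle\le\frac\rho4\mathbb E\|z_K-w^*\|^2+\frac\rho4\mathcal Z+\frac{18J\Lambda}\rho\mathcal B.\tag{12}$$

Combine (8), (9), (11) and (12). The terms in $\mathcal Z$ cancel, and those in $\mathcal B$ can be dropped because $\tau\rho=20J\Lambda$. Dividing by $K$ and using convexity, the output $w$ of the epoch satisfies

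$$\mathbb E F(w)-F^*\le\frac{F(w_0)-F^*}8+\frac{80b^2J\Lambda R^2}{K^2}.$$

**All epochs.** After the projected gradient step, the gap is at most $\Lambda R^2/2$. Since $K\ge2^s$ in epoch $s$, induction shows that the expected gap after $s$ epochs is at most $160\ell^2J\Lambda R^2/4^s$. For $s=S$ this is at most $N\alpha$. ∎

## Appendix B: Proof of Lemma 2

**Construction.** Put $\lambda=4\ell+1$ and $D_j=\lambda^j$. Let $J$ be the least integer with $D_J\ge N$, so that $1\le J\le\ell$. Level $J$ is $\{V\}$. We build the intermediate levels by ball growing [15].

Given level $j$, form an auxiliary graph on its clusters, joining two clusters whose distance is at most $D_j$. To create a color, declare all uncolored vertices active and repeat the following until none is active.

- Grow a ball in the active subgraph until the next layer has fewer vertices than the ball.
- Give the ball the current color and merge it into one cluster of level $j+1$.
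- Deactivate the ball and that next layer.

Each ball has radius at most $\ell$, because its size doubles at every expansion. Each color leaves fewer than half of the remaining vertices uncolored, so $\ell$ colors suffice.

The new clusters have diameter at most $(4\ell+1)D_j=D_{j+1}$. Two new clusters of the same color are at distance greater than $D_j$.

**Choice of home.** Write $\Gamma=\Gamma(W)$ and $G=\ell\lambda\Gamma$. For $1\le j<J$, let $C_j^*$ be a heaviest cluster at level $j$. Let $U_j$ be the union of the level-$j$ clusters within distance $D_j$ of $C_j^*$. Its diameter is at most $5D_j$.

The clusters of one color outside $U_j$, together with $C_j^*$, are admissible in (2) with $r=D_{j-1}$. Since $\sqrt W$ is subadditive,

$$\sqrt{W(V\setminus U_j)}\le\sum_{j(C)=j,\ C\not\subseteq U_j}\sqrt{W(C)}\le G/D_j.\tag{13}$$

Call $j$ *coarse* if $2G/D_j<\sqrt{W(V)}$. If $j$ and $j'$ are coarse, then $U_j$ and $U_{j'}$ intersect. Otherwise their complements would cover $V$, contradicting (13).

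Choose $o\in U_{j_0}$ for the lowest coarse level $j_0$, or arbitrarily if there is none. We bound the sum of $\sqrt{W(C)}$ over the remote clusters of each level.

- At a coarse level, all of $U_j$ lies within $10D_j$ of $o$. The remote clusters lie outside $U_j$, so their sum is at most $G/D_j$.
- At any other level $j\ge1$, each color contributes at most $\Gamma/D_{j-1}+\sqrt{W(V)}$, where the second term accounts for its heaviest cluster. The total is at most $3\ell G/D_j$.
- At level $0$, applying (2) to all singletons with $r=1$ bounds the sum by $3\Gamma$.

Multiplying by $D_{j+1}$ and summing gives $\operatorname{cost}(o,W)\le3J\ell^2\lambda^2\Gamma=O(\ell^5)\Gamma$. ∎

## Appendix C: Proof of Theorem 3(b)

From now on we rescale the losses and $\alpha$ so that $L_{\max}=1$. This leaves $\omega\Gamma(W)$ unchanged.

If $\epsilon=\delta=0$, then $L(C)\le\hat W(C)=|C|\le W(C)$, and Proposition 1 and Lemma 2 give the result. Assume otherwise.

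We use Bernstein's inequality. A sum of independent centered variables, each bounded by $m$ and with total variance at most $v$, exceeds $\sqrt{2v\zeta}+2m\zeta/3$ in absolute value with probability at most $2e^{-\zeta}$.

Both estimators in (3) have mean $L(C)$.

- For the first, $v\le L(C)+|C|/\chi$ and $m\le1/(1-2q)\le1+2/\sqrt\chi$.
- For the second, $v\le L(C)/\delta$ and $m\le1/\delta$.

Using $\sqrt{2uv}\le u/2+v$ and $\zeta\ge1$, both cases give

$$|\hat x(C)-L(C)|\le L(C)/2+3\zeta H(|C|).$$

There are at most $N(J+1)$ clusters, so this holds for all of them except with probability $\beta/N$.

On this event, (4) gives $L(C)\le U(C)\le12\zeta W(C)$. Since $W$ is nondecreasing, also $L(C)\le\hat W(C)\le12\zeta W(C)$. Proposition 1 now gives validity.

For all reports, $1\le\hat W(C)\le|C|\le NW(C)$. Thus the weights are admissible in Algorithm 1, and the exceptional event adds little to the cost. By Lemma 2,

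$$\mathbb E\min_o\operatorname{cost}(o,\hat W)=O(\sqrt\zeta\,\ell^5)\,\Gamma(W).$$

Proposition 1 gives $T(L)=O(N\ell+\sqrt\zeta\,\ell^{15/2}\omega\Gamma(W))$, and $\zeta=O(\ln(N/\beta))$. ∎

## Appendix D: Proof of Theorem 3(a)

For sets $A,B\subseteq V$, define a counter along the route. Start with $n_0=0$. Increase the counter at step $t$ if $n_{t-1}$ is even and $i^{(t)}\in A$, or if $n_{t-1}$ is odd and $i^{(t)}\in B$. Let $n(A,B)$ be its final value. In particular, $n(\{i\},\{i\})$ is the number of steps spent at $i$.

**Lemma 7.** Let a learner be accurate for $L$. Then it visits every node almost surely. Moreover, if $L(A),L(B)\ge M$, then

$$\mathbb E\,n(A,B)\ge\omega\sqrt M/50-1.$$

*Proof.* For the first claim, take $\mathcal W=[-R/2,R/2]$, let $f_i(w)=\pm Gw$ with a random sign, and let all other losses vanish. Given that the route misses $i$, the expected error is $GR/(2N)$. Letting $G\to\infty$ proves the claim.

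For the second claim, put $n=\lfloor\omega\sqrt M/32\rfloor$. We may assume $n\ge1$. Let $\mathcal W$ be the ball of radius $R/2$ about the origin, and put

$$a=\frac R{2\sqrt n},\qquad c=\frac a{4n},\qquad\psi(u)=\tfrac12(|u|-c)_+^2.$$

Draw uniformly random orthonormal vectors $v_1,\dots,v_n\in\mathbb R^d$. Write $u_0=a$ and $u_r=\langle v_r,w\rangle$, and call $\psi(u_{r-1}-u_r)$ *link $r$*, for $1\le r\le n$.

Let $\Phi_1$ and $\Phi_2$ be the sums of the odd and of the even links. Each is convex with a $2$-Lipschitz gradient. Hence the losses

$$f_i=\frac{ML_i}4\Big(\frac{\mathbf 1_A(i)}{L(A)}\Phi_1+\frac{\mathbf 1_B(i)}{L(B)}\Phi_2\Big)$$

satisfy Assumption 1, and $f=\frac M{4N}(\Phi_1+\Phi_2)$.

The minimum of $f$ is zero, attained at $a\sum_rv_r\in\mathcal W$. If $|u_n|\le c/2$, then $\sum_r(|u_{r-1}-u_r|-c)_+\ge a/2$. By Cauchy–Schwarz, in that case

$$f(w)\ge\frac M{4N}\cdot\frac{a^2}{8n}=\frac{MR^2}{128Nn^2}\ge8\alpha.\tag{14}$$

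Run the learner against a modified oracle that drops all links $r>n_t$ at step $t$. Let $x_t$ be its query at step $t$, and let $x_{T+1}$ be its output. Given the route and the coins, $x_t$ depends only on those $v_r$ with $r\le n_{t-1}$.

For $n_{t-1}<r\le n$, rotational symmetry gives $\mathbb E\langle v_r,x_t\rangle^2\le R^2/(4(d-n))$. By Chebyshev's inequality and a union bound, all these inner products are at most $c/2$ in absolute value, except with probability

$$\frac{(\mathbb E T+1)\,nR^2}{c^2(d-n)}.$$

Choose $d$ so that this is at most $1/8$.

Outside this exception, the links $r\ge n_{t-1}+2$ have zero value and gradient at $x_t$. Link $n_{t-1}+1$ is dropped only when the current node does not hold it. The modified and true runs therefore coincide.

If also $n(A,B)<n$, the output satisfies (14). Accuracy and Markov's inequality give $\Pr(n(A,B)<n)\le1/8+1/8$. Thus $\mathbb E\,n(A,B)\ge3n/4$, which implies the claim. ∎

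**Lemma 8.** Let $C_0,\dots,C_m$ be nonempty sets at pairwise distance at least $r$, with $m\ge1$. Then $r(m+1)\le2N$, and every route satisfies

$$T\ge\frac r2\sum_{j=1}^m\big(n(C_0,C_j)-1\big).$$

*Proof.* The neighborhoods $\{v:\operatorname{dist}(v,C_j)<r/2\}$ are disjoint. By connectivity, each has at least $r/2$ nodes. This gives the first claim.

Put $\phi_j(v)=\min\{\operatorname{dist}(v,C_j),r/2\}$. One hop changes these functions by at most $1$ in total. This is clear if only one function changes. If the hop goes from $v$ in neighborhood $j$ to $v'$ in neighborhood $j'\ne j$, the total change is

$$r-\operatorname{dist}(v,C_j)-\operatorname{dist}(v',C_{j'})\le1.$$

The route makes at least $n(C_0,C_j)-1$ successive passages between $C_0$ and $C_j$, and each changes $\phi_j$ by $r/2$. ∎

**Lemma 9.** Obtain $L'$ from $L$ by raising each $L_i$ to $1$ independently, with probability $\eta_i$. Let $P$ be the law of the reports under $L$, and let $P'$ be their law under the random profile $L'$. Then

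$$\operatorname{TV}(P,P')\le\delta\sum_i\eta_i+\Big(\frac\chi2\sum_i\eta_i^2\Big)^{1/2}.$$

*Proof.* Fix a node, drop its index, and let $Q$ and $Q'$ be its report laws at $L_i$ and at $1$. We use the following decomposition from [18]. Two $(\epsilon,\delta)$-indistinguishable laws can be written as

$$Q=(1-\delta)A+\delta A',\qquad Q'=(1-\delta)B+\delta B',$$

for probability measures $A,A',B,B'$ with $e^{-\epsilon}\le dB/dA\le e^\epsilon$.

This likelihood ratio has mean one under $A$, so its variance is at most $(e^\epsilon-1)(1-e^{-\epsilon})=\chi$.

The law $(1-\eta)Q+\eta Q'$ is within total variation $\eta\delta$ of

$$\tilde Q=(1-\delta)\big((1-\eta)A+\eta B\big)+\delta A'.$$

The Kullback–Leibler divergence is jointly convex and is bounded by the chi-squared divergence. Hence $\mathrm{KL}(\tilde Q\,\|\,Q)\le\eta^2\chi$. Sum over the nodes and apply Pinsker's inequality. ∎

Now fix a valid scheme and a profile $L$. Write

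$$\bar n_Z(A,B)=\mathbb E[n(A,B)\mid Z],\qquad h_0(s)=\min\{s,\sqrt{s/\chi},1/\delta\}.$$

Note that $h\le1+h_0$.

**Step 1: Many nodes must be treated as important.** We show that

$$T(L)=\Omega(N+\omega N).\tag{15}$$

Lemma 7 gives $T(L)\ge(1-\beta)N$, so we may assume $\omega\ge100$. Let

$$U_Z=\{i:\bar n_Z(\{i\},\{i\})<\omega/100\}$$

be the set of rarely visited nodes. By Lemma 7, if $\mathcal A_Z$ is accurate for $L'$, then no node of $U_Z$ has $L_i'=1$.

Raise every node independently with probability $\eta=k/N$, where $k=h(N)/100$. Then $\operatorname{TV}(P,P')\le0.04$. If $h_0(N)\ge1$, this follows from Lemma 9, since $k\le h_0(N)/50$. Otherwise, the probability of raising any node is at most $k\le0.02$.

Let $q_i$ and $q_i'$ be densities of the report of node $i$ at $L_i$ and at $1$. Call node $i$ *ambiguous* if $q_i'(Z_i)\ge e^{-\epsilon}q_i(Z_i)/2$. If $E$ is the set of its other reports, then

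$$Q_i(E)\le e^\epsilon Q_i'(E)+\delta\le Q_i(E)/2+\delta.$$

So under $P$, each node is ambiguous with probability at least $1-2\delta$.

In the experiment with the random profile, the nodes are raised independently given $Z$. An ambiguous node has posterior probability at least $\eta e^{-\epsilon}/2$ of having been raised.

Let $\mathcal E$ be the event that $U_Z$ contains at least $N/4$ ambiguous nodes, and put $x=ke^{-\epsilon}/8$. If any node of $U_Z$ was raised, the learner is not accurate. Validity therefore gives

$$\beta\ge P'(\mathcal E)(1-e^{-x})\ge P'(\mathcal E)\min\{1,x\}/2.$$

Condition (5) says that $\beta\le\min\{1,x\}/20$. Hence $P'(\mathcal E)\le0.1$ and $P(\mathcal E)\le0.14$. Under $P$,

$$\mathbb E|U_Z|\le N/4+0.14N+2\delta N\le0.89N.$$

It follows that $T(L)\ge0.11N\omega/100$, which proves (15).

**Step 2: Regions must be treated as containing hidden nodes.** Take $r,C_0,\dots,C_m$ attaining $\Gamma(W)$, and fix $j\ge1$. In each of the two sets $C\in\{C_0,C_j\}$, raise every node independently with probability $h_0(|C|)/(100|C|)$. Lemma 9 gives $\operatorname{TV}(P,P')\le0.03$.

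If $h_0(|C|)\ge4000$, Chebyshev's inequality shows that at least $h_0(|C|)/200$ nodes of $C$ are raised, with probability at least $0.9$. Thus, with probability at least $0.8$, both sets satisfy

$$L'(C)\ge\max\Big\{L(C),\frac{h_0(|C|)-4000}{200}\Big\}\ge M_j:=\frac{(W(C_j)-4001)_+}{201}.$$

For $C_0$ we used $W(C_0)\ge W(C_j)$. By validity and Lemma 7, the event

$$\bar n_Z(C_0,C_j)\ge\omega\sqrt{M_j}/50-1\tag{16}$$

has $P'$-probability at least $0.8-\beta$. Its $P$-probability is therefore at least $1/2$.

The law $P$ is the same for all $j$, so we can sum these bounds in Lemma 8. Using $\sqrt{M_j}\ge\sqrt{W(C_j)/201}-5$ and $rm\le2N$, we obtain

$$T(L)\ge\frac r2\sum_{j=1}^m\Big(\frac{\omega\sqrt{M_j}}{100}-\frac32\Big)\ge\frac{\omega\,\Gamma(W)}{3000}-2(N+\omega N).$$

By (15), the subtracted term is $O(T(L))$. Hence $T(L)=\Omega(N+\omega\Gamma(W))$. ∎

## Appendix E: Proofs of Theorems 4 and 5 and Corollary 6

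**Proof of Theorem 4.** For (a), we have $e^{-\epsilon}h(N)\ge N^{(1-3a)/2}\to\infty$. Thus (5) holds for large $N$, and (15) applies.

For (b), call a node *heavy* if $L_i>\theta:=N^{-2a}$. Each node publishes this bit, flipped with probability $q=1/(1+N^a)$. Let $Y$ be the number of reported ones, and put $k_0=N^{a/2+1/6}$.

If $Y\le qN+k_0$, give weight $1$ to the nodes reporting one and weight $\theta$ to the others. Otherwise give every node weight $1$. Run Algorithm 1 with $J=D_1=1$ and $\hat W(V)=\sum_i\hat W(\{i\})$.

Suppose there are $k$ heavy nodes. Then $Y$ has mean $qN+(1-2q)k$ and variance at most $N^{1-a}$. The weights can underestimate $L$ only if some heavy node reports zero and $Y\le qN+k_0$.

- If $k\le3k_0$, the first event has probability at most $3k_0q\le3N^{1/6-a/2}\to0$.
- If $k>3k_0$, Chebyshev's inequality bounds the probability of the second by $N^{1-a}/k_0^2=N^{2/3-2a}\to0$.

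The scheme is therefore valid for large $N$.

If $k\le N^{1/3}$, Bernstein's inequality gives $\Pr(Y>qN+k_0)\le1/N$ for large $N$. Hence

$$\mathbb E\sum_i\sqrt{\hat W(\{i\})}\le qN+k_0+N\sqrt\theta+1=O(N^{1-a}).$$

Proposition 1 completes the proof. ∎

**Proof of Theorem 5.** For the upper bound in (a), publish every cluster sum $L(C)$ with independent Laplace noise of scale $(J+1)/\epsilon$. This is $\epsilon$-private, since each node lies in $J+1$ clusters. Except with probability $\beta/N$, all errors are at most $(J+1)\zeta/\epsilon$.

Add this margin to the noisy sums, truncate them to $[1,|C|]$, and use them as $U(C)$. On the good event, $L(C)\le\hat W(C)\le2(J+1)\zeta W(C)$. The rest of Appendix C applies unchanged.

For the lower bound in (a), raising the single node $i$ shows that $P(i\in U_Z)\le e^\epsilon\beta\le1/2$ when $\omega\ge100$. This gives (15).

In Step 2, raise $\min\{|C|,\lfloor1/(2\epsilon)\rfloor\}$ fixed nodes in each of the two sets. Then $L'(C)\ge\max\{L(C),h(|C|)/2-1\}\ge M_j$. At most $1/\epsilon$ entries have changed. By group privacy, (16) fails under $P$ with probability at most $e\beta<1/2$. The rest of Step 2 applies unchanged.

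For (b), Lemma 7 gives $T(L)\ge N/2$, so assume $\omega\sqrt{\sup L}\ge100$. Fix a node $i$ and swap $L_i$ with the largest entry. Under the swapped profile, validity and Lemma 7 give

$$\bar n_Z(\{i\},\{i\})\ge\omega\sqrt{\sup L}/100$$

except with probability $\beta$. Under $L$, group privacy bounds the exceptional probability by $e^{2\epsilon}\beta+(1+e^\epsilon)\delta\le1/2$. Summing over $i$ proves the claim. ∎

**Proof of Corollary 6.** A sum of nonnegative terms minus its largest term is nondecreasing in each term. Thus $\Gamma$ is monotone in $W$, and

$$\max\{\Gamma(L),N-1\}\le\Gamma(W)\le\Gamma(L)+\max\; r\sum_{j=0}^m\sqrt{h(|C_j|)}.\tag{17}$$

The last maximum is over all families at pairwise distance at least $r$, with $m\ge1$. On a graph of growth $D$, disjoint balls of radius $r/2$ give $m+1\le N/(\gamma(r/2)^D)$.

(a) Since $W(C)\le2|C|$, Cauchy–Schwarz bounds the sum in (2) by $r\sqrt{2mN}$. This is $O(N)$ for growth $2$, and it is at most $\sqrt2\,N\operatorname{diam}$ in general.

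(b) For $\epsilon\ge1$ we have $\chi\ge1$, so $h(s)\le2\sqrt s$. By Hölder's inequality, the last term of (17) is $O(r(m+1)^{3/4}N^{1/4})=O(N)$. The same bound holds for the planner with $\epsilon=1$, for which $h(s)=1$ when $s\ge1$.

(c) By Lemma 8, the last term of (17) is at most $2N\sqrt{h(N)}$. Two opposite arcs of about $N/4$ nodes give a matching lower bound, because $h$ is concave.

Finally, consider the arc profile of Section V. At most $1+s/r$ sets of a family meet the arc, and at most one does if $r\ge s$. For $r<s$, Cauchy–Schwarz bounds the sum in (2) by $r\sqrt{(s/r)s}\le s^{3/2}$. The two end thirds of the arc give a matching lower bound, so $\Gamma(L)=\Theta(s^{3/2})$. ∎
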